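\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\em Proof.\enspace}\ignorespaces}%
  {\hfill$\square$\par\medbreak}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\br}{br}
\def\1{{\bf 1}}
\def\T{^{\top}}

\title{A Short Proof That Rank-1 Games Can Have\\
Exponentially Many Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Von Stengel (2012) found nondegenerate $n\times n$ bimatrix games of
rank~1 with exactly $2^n-1$ Nash equilibria.
We give a simpler proof of his theorem.
One substitution turns the best-response constraints of these games
into the inequalities of the Klee--Minty cube, from which nondegeneracy
and the complete list of equilibria are read off together.
\end{abstract}

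\noindent
Kannan and Theobald (2010) classified bimatrix games $(A,B)$ by the
matrix rank of $A+B$, called the {\em rank} of the game.
Rank~0 means zero-sum, and in rank~1 a Nash equilibrium can still be
computed in polynomial time (Adsul, Garg, Mehta, and Sohoni, 2011).
Kannan and Theobald raised the question whether the number of
equilibria in rank~1 is polynomially bounded.
The question concerns {\em nondegenerate} games, in which a mixed
strategy that uses $k$ pure strategies has at most $k$ pure best
responses.
Von Stengel (2012) answered it negatively with the theorem below, which
also appears in Adsul, Garg, Mehta, Sohoni, and von Stengel (2021,
Section~8).
We prove it by passing to coordinates in which each constraint has at
most two variables.
The only background needed is that a strategy pair is an equilibrium if
and only if each player uses only pure best responses.

\begin{theorem}[von Stengel, 2012]
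\label{t-main}
For $n\ge1$ and real $p>2$, define the $n\times n$ matrix $A$ by
\begin{equation}
\label{game}
a_{ij}=
\begin{cases}
2p^{i+j} & \hbox{if } j>i,\\
p^{2i} & \hbox{if } j=i,\\
0 & \hbox{if } j<i,
\end{cases}
\end{equation}
and put $B=A\T$.
The game $(A,B)$ has rank~$1$, is nondegenerate, and has exactly
$2^n-1$ Nash equilibria.
\end{theorem}

\begin{proof}
The entries of $A+B$ are $2p^ip^j$, so its rank is~1.

Because $B=A\T$, either player has the payoff vector $Ay$ against an
opposing strategy~$y$.
Its largest entry is positive, so we may scale every mixed strategy to
have $\max_i(Ay)_i=1$ instead of $\sum_iy_i=1$.
Make the triangular, invertible substitution
$z_i=\sum_{j\ge i}p^{i+j}y_j$ for $1\le i\le n$, and put $z_{n+1}=0$.
Then $z_{i+1}/p=\sum_{j>i}p^{i+j}y_j$, and hence
\begin{equation}
\label{subst}
p^{2i}y_i=z_i-z_{i+1}/p\,,
\qquad
(Ay)_i=z_i+z_{i+1}/p\,.
\end{equation}
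The constraints $y\ge0$ and $Ay\le\1$ therefore become
\begin{equation}
\label{cube}
z_{i+1}/p~\le~z_i~\le~1-z_{i+1}/p
\qquad(1\le i\le n),
\end{equation}
where $z_i$ is at its lower bound exactly when $y_i=0$, and at its
upper bound exactly when $i$ is a best response to~$y$.

If $z_{i+1}\in[0,1]$, then $p>2$ puts the lower bound in $[0,\frac12)$
and the upper bound in $(\frac12,1]$.
So, starting from $z_{n+1}=0$,
{\em each of $z_n,\ldots,z_1$ in turn ranges over a subinterval of
$[0,1]$ with two distinct endpoints}.
No $z_i$ is at both endpoints, so the set $\br(y)$ of pure best
responses to $y$ lies in the support $\supp(y)$, and the game is
nondegenerate.
Choosing the lower or the upper endpoint at each step gives exactly
$2^n$ solutions of (\ref{cube}), which we call {\em corners}.

The corner with only lower endpoints is $y=0$.
Every other corner is a mixed strategy $y$ with $\supp(y)=\br(y)$, and
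so gives an equilibrium $(y,y)$.
Conversely, in any equilibrium $(x,y)$ we have
\[
\supp(x)\subseteq\br(y)\subseteq\supp(y)\subseteq\br(x)\subseteq\supp(x).
\]
These sets are thus one nonempty set $S$, and $x$ and $y$ both equal
the corner with upper endpoints on $S$ and lower endpoints elsewhere.
So there are exactly $2^n-1$ equilibria.
\end{proof}

The proof of von Stengel (2012) has two stages.
The first shows $\br(y)\subseteq\supp(y)$ by comparing each row outside
the support, entry by entry, with the next row inside it, with a
separate case if there is no such row.
The second fixes a support and solves its indifference equations by
induction, using the row comparison again to keep each new probability
positive.
We have taken from that proof the rank computation and the use of
$\br(y)\subseteq\supp(y)$ to obtain nondegeneracy and equal supports.
The two stages themselves are replaced by the italicized observation,
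which refers neither to a support nor to the entries of~$A$.
All that is left of the induction is that $t\mapsto t/p$ and
$t\mapsto1-t/p$ send $[0,1]$ into opposite halves of itself.
The same observation gives the uniqueness of the equilibrium for each
support.

The inclusion $\br(y)\subseteq\supp(y)$ for all $y$ is the {\em total
bandwagon property} of Kandori and Rob (1998).
Honda (2018) characterized the symmetric $n\times n$ games with this
property by their having $2^n-1$ symmetric equilibria.
His theorem could be quoted in place of the second stage of the
original proof, but it would leave the first stage to be done and needs
a proof of its own.
It is not used here.

The set $\{y\mid y\ge0,~Ay\le\1\}$ is the usual best-response polytope
(see von Stengel, 2002), and (\ref{cube}) is the deformed cube of Klee
and Minty (1972) with parameter $1/p$ and the coordinates in reverse
order.
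Listing the corners of this cube one coordinate at a time is classical,
and so is its description by a triangular system.
Indeed, for $p=10$ the system $Ay\le\1$ becomes the textbook version
$w_i+2\sum_{j<i}10^{i-j}w_j\le100^{i-1}$ (Chv\'atal, 1983, Chapter~4)
after reversing the indices and scaling rows and variables.
Our contribution is only to recognize this cube in the game
(\ref{game}) and to prove the theorem in its coordinates.
We are not aware of an earlier proof of this kind.

The payoffs (\ref{game}) were suggested by a parametric linear program
of Murty (1980), but, as von Stengel (2012) points out, were not derived
from it.
They can be derived from the Klee--Minty cube by reading (\ref{subst})
as the definition of $y$ and~$A$.
The rank is then explained by a telescoping sum,
\[
y\T Ay=\sum_{i=1}^n
\left(\frac{z_i^2}{p^{2i}}-\frac{z_{i+1}^2}{p^{2i+2}}\right)
=\left(\frac{z_1}{p}\right)^2 .
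\]
This is the square of a nonzero linear form, so $A+A\T$ has rank~1.
The hypothesis $p>2$ is the familiar requirement that the parameter of
the cube be less than~$\frac12$.
For $p=2$ and $n\ge2$ the two bounds in (\ref{cube}) can meet, and the
game is degenerate, since rows 1 and~2 are both best responses to
column~2.

As an example, let $n=2$ and $p=3$, so that
$A=\left(\begin{smallmatrix}9&54\\0&81\end{smallmatrix}\right)$.
Then (\ref{cube}) states $0\le z_2\le1$ and $z_2/3\le z_1\le1-z_2/3$.
The nonzero corners $(z_1,z_2)$ of this trapezoid are $(1,0)$,
$(\frac13,1)$, and $(\frac23,1)$.
By (\ref{subst}), after scaling to probabilities, they give the three
equilibrium strategies $(1,0)$, $(0,1)$, and $(\frac34,\frac14)$.

Without a restriction on the rank, nondegenerate $n\times n$ games can
have more than $2^n$ equilibria, for instance when $n=6$ (von Stengel,
1999).
Von Stengel (2012) asked whether this can also happen in rank~1.
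We do not settle that question.
Such a game would need best-response polytopes with more vertices than
a cube.

\section*{References}
\frenchspacing
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=.3ex}

\item
Adsul, B., J. Garg, R. Mehta, and M. Sohoni (2011),
Rank-1 bimatrix games: a homeomorphism and a polynomial time algorithm.
Proc. 43rd STOC, 195--204.

\item
Adsul, B., J. Garg, R. Mehta, M. Sohoni, and B. von Stengel (2021),
Fast algorithms for rank-1 bimatrix games.
Operations Research 69, 613--631. arXiv:1812.04611.

\item
Chv\'atal, V. (1983),
Linear Programming.
W. H. Freeman, New York.

\item
Honda, J. (2018),
Games with the total bandwagon property meet the Quint--Shubik
conjecture.
International J. Game Theory 47, 893--912.

\item
Kandori, M., and R. Rob (1998),
Bandwagon effects and long run technology choice.
Games and Economic Behavior 22, 30--60.

\item
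Kannan, R., and T. Theobald (2010),
Games of fixed rank: a hierarchy of bimatrix games.
Economic Theory 42, 157--173.

\item
Klee, V., and G. J. Minty (1972),
How good is the simplex algorithm?
In: Inequalities III, ed. O. Shisha, Academic Press, New York, 159--175.

\item
Murty, K. G. (1980),
Computational complexity of parametric linear programming.
Mathematical Programming 19, 213--219.

\item
von~Stengel, B. (1999),
New maximal numbers of equilibria in bimatrix games.
Discrete and Computational Geometry 21, 557--568.

\item
von~Stengel, B. (2002),
Computing equilibria for two-person games.
Chapter 45, Handbook of Game Theory, Vol.~3,
eds. R. J. Aumann and S. Hart, North-Holland, Amsterdam, 1723--1759.

\item
von~Stengel, B. (2012),
Rank-1 games with exponentially many Nash equilibria.
arXiv:1211.2405.

\end{list}

\end{document}
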